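# The Price of an Outlier in Agnostic Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the agnostic clustering model of Balcan, Röglin, and Teng [6], all $(1+\alpha)$-approximations to the objective are $\epsilon$-close to the target once an unknown $\nu$ fraction of the data is discarded. We ask how many errors each discarded point can force on a list of clusterings whose length does not grow with the data set. For large clusters the answer is known to be at most one. We show that in general it is $e^{(c+o(1))/\alpha}$, and we characterize $c$ for $k$-median and $k$-means with a prescribed set of admissible centers. In particular, an exponentially small fraction of outliers raises the best attainable error from $\epsilon$ to $\Omega(\min\{1,\epsilon/\alpha\})$. For Euclidean $k$-means, already on the line, the list length needed for error $3\epsilon$ jumps from logarithmic to exponential in $k$ at $\nu=\epsilon e^{-\Theta(1/\alpha)}$.

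## 1 Introduction

Objectives such as $k$-median and $k$-means often serve as proxies for an unknown correct partition of the data. Balcan, Blum, and Gupta [4] formalized when such a proxy is trustworthy. Their $(1+\alpha,\epsilon)$-property says that every clustering of cost at most $1+\alpha$ times the optimum misclassifies at most an $\epsilon$ fraction of the points. The $(\nu,1+\alpha,\epsilon)$-property of Balcan, Röglin, and Teng [6] demands this only after some $\nu$ fraction of the points, the outliers, is deleted. Different deletions can support different targets, so the output becomes a list of clusterings.

If every target cluster has size $\Omega((\epsilon/\alpha+\nu)n)$, one clustering achieves error $\epsilon+\nu$ [6], so an outlier harms only itself. For arbitrary cluster sizes, the error guarantees of [6] all exceed $(6+10/\alpha)\epsilon+\nu$, even those that ignore running time. This quantity does not approach $\epsilon$ as $\nu\to0$, although at $\nu=0$ the optimal clustering has error $\epsilon$.

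We therefore ask: *what does an outlier cost?* That is, what is the least $A$ such that error $\epsilon+A\nu$ can be achieved by a list whose length is independent of $n$? The moves of a center by a distance $R$ change each outlier's distance by at most $R$, so one might expect $A$ to be polynomial in $1/\alpha$. It turns out to be exponential. A few points can decide the position of a center that serves a larger group at a smaller scale. That group decides the next center, and the effect compounds through $\Theta(1/\alpha)$ scales.

**Perspective:** The closest work is [6], which uses the notion of clustering complexity from [5]. Awasthi et al. [3] obtain error $\epsilon$ for large clusters in a different model, where the objective itself selects the outliers. Hennig [9] and Ackerman et al. [1] study how a few added points change the output of a given clustering method. A single remote point can already do this by using up a center, but a list absorbs that effect. Our lower bounds concern ambiguity that no short list absorbs.

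Several of our tools have precedents. Exchanging centers between solutions is standard in the analysis of local search [2]. Vattani [11] chains gadgets of geometrically growing scale in order to slow down Lloyd's method. Our "lock" is a partition system in the style of Feige [7], turned into a metric as by Guha and Khuller [8]. The last step of Theorem 9 is a finite form of the stability of inner products [10].

**Our results:** Let $q=1$ for $k$-median and $q=2$ for $k$-means. We define a constant $\kappa_q$ by a variational problem and show that the price of an outlier is $e^{(q\kappa_q+o(1))/\alpha}$ (Theorems 9 and 12). This gives a sharp threshold. For example, take $\epsilon=\alpha\to0$ and fix $\eta>0$. If $\nu\le e^{-(q\kappa_q+\eta)/\alpha}$, a bounded list achieves error $(1+o(1))\epsilon$. If $\nu\ge e^{-(q\kappa_q-\eta)/\alpha}$, every bounded list has error $\Omega(1)$.

For $\nu\le\epsilon e^{-C/\alpha}$ with $C$ large, a list of length logarithmic in $k$ achieves error $3\epsilon$ (Theorem 11). This holds even for $\epsilon>\alpha$, where the bounds of [6] are vacuous. For $\nu\ge\epsilon e^{-c/\alpha}$ with $c$ small, the same error needs a list exponential in $k$, already for $k$-means on the line (Theorem 14).

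In these results deleting a point does not delete a potential center, as in the $k$-means objective of [6]. The $k$-median objective of [6] instead takes each median from its own cluster. Under that convention we show that the price is infinite for $\alpha<1/8$ (Proposition 15).

## 2 The Model

An instance consists of a metric space $(X,d)$, a set $S\subseteq X$ of $n$ data points, and a set $X_0\subseteq X$ of admissible centers. As in [6], points may share a location. For $q\in\{1,2\}$, a clustering with at most $k$ clusters $C_a$ costs
$$\Phi_q=\sum_a\min_{c\in X_0}\sum_{x\in C_a}d(x,c)^q,$$
and we assume that the minima are attained. The distance $\mathrm{dist}(P,P')$ between two partitions is the least fraction of points whose removal makes them identical. This is a metric, and it equals the disagreement under the best matching of clusters. Throughout, $0<\alpha\le1$ and $\nu,\epsilon>0$.

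**Definition 1 ([5, 6]).** A $k$-clustering $T$ of $S$ is *consistent* if there is a set $S'\subseteq S$ with $|S'|\ge(1-\nu)n$ such that every $k$-clustering of $S'$ of cost at most $(1+\alpha)\mathrm{OPT}(S')$ is $\epsilon$-close to $T$ restricted to $S'$. The *$(\gamma,k)$-clustering complexity* is the supremum, over instances, of the length of a shortest list that has a member within distance $\gamma$ of each consistent clustering.

**Definition 2.** The *radius* $\rho_q(\nu,\alpha,\epsilon)$ is the infimum of those $\gamma$ for which the $(\gamma,k)$-clustering complexity is finite for every $k$. The *price of an outlier* is
$$\mathrm{price}_q(\alpha)=\sup_{\nu,\epsilon>0}\frac{\rho_q(\nu,\alpha,\epsilon)-\epsilon}{\nu}.$$

**The constant $\kappa_q$:** The next definition describes how one data point sees a random solution from a large family. After scaling, $Y$ is the distance from the point to its center, and $Z$ is the distance from that center to the other solutions.

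**Definition 3.** Let $(Y,Z)$ be a finitely supported random pair of positive numbers, and let $(Y',Z')$ be an independent copy. The pair is a *profile* if $Y\le1\le Y+Z$ and $Z\le Y+Y'$ with probability one. We let $\kappa_q$ be the supremum, over profiles, of the *ratio*
$$\frac{\mathbb E\big[(1-\max\{Y,Y'\}^q)\,|\ln (Z/Z')|\big]}{2\,\mathbb E[Y^q]}.$$

**Lemma 4.** *We have $\frac1{2e}\le\kappa_1\le\frac1e$ and $\frac34\ln2\le\kappa_2\le\frac6e$.*

*Proof.* For the lower bounds take $Y\equiv y$ and $Z$ uniform on $\{1-y,2y\}$, with $y=e/(e+2)$ and $y=1/2$, respectively. For the upper bounds, if $Z\le Z'$, the quantity in the numerator is at most $qZ\ln(Z'/Z)\le qZ'/e\le q(Y+Y')/e$. The other case is symmetric. Finally, $1\le Y+Z\le3Y$ gives $Y\le3^{q-1}Y^q$. □

Our main result follows from Theorems 9 and 12.

**Theorem 5.** *As $\alpha\to0$, we have $\mathrm{price}_q(\alpha)=e^{(q\kappa_q+o(1))/\alpha}$. Restricted to instances with $X_0=X$, the price is $e^{\Theta(1/\alpha)}$.*

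## 3 The Price of an Outlier: Upper Bounds

### 3.1 Key Properties of Consistent Clusterings

A *witness* $i$ consists of a consistent clustering $T_i$, a set $S_i$ as in Definition 1, and optimal centers $F_i=(c_{i,1},\dots,c_{i,k})$ for $S_i$. Its *value* is $w_i=\mathrm{OPT}(S_i)/n$. For $x\in S$, let $a_i(x)$ be the least index of a nearest center in $F_i$, and let $d_i(x)$ be the distance to it. Let $V_i$ be the clustering of all of $S$ given by $a_i$.

**Lemma 6.** *Suppose that the points of $S_j$ are assigned to at most $k$ admissible centers at cost at most $(1+\alpha)w_jn$. If the resulting clustering induces the same partition on $G\subseteq S_j$ as a partition $P$ of $S$, then*
$$\mathrm{dist}(P,T_j)\le\epsilon+|S\setminus G|/n.$$
*The cost condition holds if each $x\in S_j$ is assigned within distance $d_j(x)+\zeta(x)$, where $\zeta\ge0$ and $\frac1n\sum_{x\in S_j}\zeta(x)^q\le(\alpha/3)^qw_j$.*

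*Proof.* The clustering coincides with $T_j$ after at most $\epsilon n$ points of $S_j$ are removed. Removing $S\setminus G$ as well makes $P$ and $T_j$ coincide. The last sentence follows from Minkowski's inequality and $(1+\alpha/3)^2\le1+\alpha$. □

The near-laminarity found in [6] holds without the $\epsilon/\alpha$ loss when the values are far apart.

**Lemma 7.** *If $w_j\ge(6/\alpha)^qw_i$, then $T_j$ is $(\epsilon+2\nu)$-close to a coarsening of $V_i$.*

*Proof.* Assign each $x\in S_i\cap S_j$ to the center of $F_j$ nearest to $c_{i,a_i(x)}$, which is within $d_j(x)+2d_i(x)$ of $x$. Leave the other points of $S_j$ in place and apply Lemma 6. □

### 3.2 Lists of Bounded Length

For witnesses of similar value we form hybrid solutions. A hybrid takes its fine-scale centers from one witness and its coarse-scale centers from another. Averaging over the scale at which we switch shows that some hybrid is cheap.

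**Lemma 8.** *Let $\delta=C\alpha^{-q}e^{q\kappa_q/\alpha}\nu$ for a large absolute constant $C$. There is $N=N(k,\alpha,\nu)$ such that any $N$ witnesses with values in an interval $[w,2w]$, $w>0$, include two witnesses $i\ne j$ with $\mathrm{dist}(V_i,T_j)\le\epsilon+\delta$.*

*Proof.* Scale the metric so that $w=1$, and put $M=(2/\nu)^{1/q}$. We use a small $\theta>0$ and a large integer $m$, both depending only on $\alpha$ and $\nu$. To *round* a number means to replace it by the least positive multiple of $\theta$ that is at least as large. Let $\theta'=(M+\theta)^q-M^q$.

*Step 1: a homogeneous block.* Color each pair $i<j$ with the following data for every $a\in[k]$: the index $\pi(a)$ of a center of $F_j$ nearest to $c_{i,a}$, and the rounded distance $r_a$ between these two centers. We set $r_a=\infty$ if the distance exceeds $2M$. The number of colors is bounded. By Ramsey's theorem we may pass to a subsequence, of any desired length, on which $\pi$ and $r$ do not depend on the pair.

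Call $x$ *close* for $i$ if $x\in S_i$ and $d_i(x)\le M$. By Markov's inequality, at most $2\nu n$ points are not close for $i$. The *type* of a close point is $(y_i,z_i)$, where $y_i$ is $d_i(x)$ rounded and $z_i=r_{a_i(x)}$. The number $B$ of possible types depends only on $M$ and $\theta$.

Let the subsequence consist of $\lceil2B/\nu\rceil$ consecutive blocks of $m$ witnesses, followed by one final witness. For each $x$, at most $2B$ blocks contain the first or last occurrence of one of its types. So there is a block $I$ such that, for all but $\nu n$ points, each type that the point has in $I$ also occurs for it before $I$ and after $I$. Call such a point *regular* for $i\in I$ if it is close for $i$. At most $3\nu n$ points are not regular for $i$.

*Step 2: each point defines a profile.* Let $I_x$ be the set of $i\in I$ for which $x$ is regular. If it is nonempty, put $t=\min_{i\in I_x}(y_i+z_i)$.

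For $i,j\in I_x$, possibly equal, some witness $l$ after $I$ has $y_l=y_j$. The triangle inequality through $x$ gives $z_i\le y_i+y_j$. Also, some witness $l$ before $I$ has $y_l+z_l=t$. For $b=\pi(a_l(x))$ we get
$$d(x,c_{j,b})\le t\quad\text{for all } j\in I.\tag{1}$$
In particular $y_j\le t$ for $j\in I_x$. Hence $(y_i/t,z_i/t)$, with $i$ uniform in $I_x$, is a profile, and
$$\sum_{\{i,j\}\subseteq I_x}\big(t^q-\max\{y_i,y_j\}^q\big)\,|\ln(z_i/z_j)|\le\kappa_q\,m\sum_{i\in I_x}y_i^q.\tag{2}$$

*Step 3: hybrids.* Given $R>0$, call an index $a$ *low* if $r_a\le R$ and *high* otherwise. For distinct $i,j\in I$, the hybrid $H_{ij}(R)$ uses $c_{i,a}$ for low $a$ and $c_{j,a}$ for high $a$. We assign $S_j$ to these $k$ centers. A point regular for both $i$ and $j$ is treated as follows.

| $a_i(x)$ | $a_j(x)$ | assigned index | cost at most |
|---|---|---|---|
| low | low | $a_i(x)$ | $y_i^q$ |
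| high | high | $a_j(x)$ | $y_j^q$ |
| low | high | the better of the two | $\min\{y_i,y_j\}^q$ |
| high | low | $b$ from (1) | $t^q$ |

Its costs in $H_{ij}(R)$ and $H_{ji}(R)$ therefore sum to at most
$$y_i^q+y_j^q+\big(t^q-\max\{y_i,y_j\}^q\big)\,\mathbf 1\big[\min\{z_i,z_j\}\le R<\max\{z_i,z_j\}\big].\tag{3}$$

Each of the at most $6\nu n$ other points of $S_j$ keeps its index $a=a_j(x)$. Its distance grows by at most $2R$, because for low $a$ both $c_{i,a}$ and $c_{j,a}$ are within $R$ of center $\pi(a)$ of the final witness. Put $u(R)=2R(6\nu)^{1/q}$. These points add at most $un$ to the cost if $q=1$. If $q=2$, they add at most $(2\sqrt2u+u^2)n$ by Cauchy–Schwarz. Both bounds are at most $4un$ when $u\le1$.

*Step 4: averaging.* Define $R_1$ by $u(R_1)=\alpha/16$, and let $\Lambda=\kappa_q/\alpha+1$ and $R_0=R_1e^{-\Lambda}$. Write the cost of $H_{ij}(R)$ as $(w_j+E_{ij}(R))n$, and let $\bar w\in[1,2]$ be the mean value in $I$. We integrate (3), apply (2), and use $y_i^q\le d_i(x)^q+\theta'$. This yields
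$$\frac1{m(m-1)}\sum_{i\ne j}\int_{R_0}^{R_1}E_{ij}(R)\frac{dR}R\le\frac{m}{m-1}\kappa_q(\bar w+\theta')+\Lambda\theta'+\frac\alpha4 .$$
For small $\theta$ and large $m$, the right side is less than $(\kappa_q+\alpha)\bar w=\Lambda\alpha\bar w$. So $E_{ij}(R)\le\alpha w_j$ for some $i\neq j$ and some $R\ge R_0$.

This hybrid agrees with $V_i$ on all points in the first row of the table. We may assume $\theta\le R_0/4$. Since $z_i\le2y_i$, a regular point with $a_i(x)$ high has $d_i(x)>R_0/4$, and likewise for $j$. By Markov's inequality, the fraction of $S$ outside the first row is at most
$$6\nu+4(4/R_0)^q=6\nu+24\nu(128/\alpha)^qe^{q\Lambda}\le\delta.$$
Lemma 6 completes the proof. □

**Theorem 9.** $\rho_q(\nu,\alpha,\epsilon)\le\epsilon+O\big(\alpha^{-q}e^{q\kappa_q/\alpha}\nu\big)$.

*Proof.* We achieve error $\epsilon+2\delta$, with $\delta$ as in Lemma 8. Take a witness $i$ of least value and list the at most $k^k$ coarsenings of $V_i$. By Lemma 7, the values of the witnesses not yet covered lie in $O(\log(2/\alpha))$ intervals $[w,2w]$ with $w>0$.

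Within each interval, repeatedly pick a witness $j$ whose target is not yet covered, and add $V_j$ to the list. This gives a sequence with $\mathrm{dist}(V_i,T_j)>\epsilon+2\delta$ for all $i<j$. It remains to bound its length.

View a labeled clustering as a unit vector in $\mathbb R^{S\times[k]}$, so that inner products are fractions of agreement. Give each pair $i<j$ a color with two components. The first is $\langle V_i,V_j\rangle$ rounded down to a multiple of $\delta^2/8$. The second is a relabeling $\tau$ with $\langle V_j,\tau T_i\rangle\ge1-\epsilon-\delta$, or "none" if no such relabeling exists.

By Lemma 8, a monochromatic set with "none" has fewer than $N$ members. Consider a monochromatic set of size $2m+1$ with relabeling $\tau$. Let $j$ be its middle member, and let $V^-$ and $V^+$ be the averages of the $V_i$ before and after $j$. Then
$$\langle V^+-V^-,\tau T_j\rangle>\delta\qquad\text{and}\qquad\|V^+-V^-\|^2\le 2/m+\delta^2/4.$$
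Hence $m<3/\delta^2$. Ramsey's theorem now bounds the length in terms of $k$, $\alpha$ and $\nu$. □

### 3.3 Lists of Logarithmic Length

With a larger constant in the exponent, the list can be made short. We need the following fact.

**Lemma 10 ([6, Lemma 15]).** *Consider a sequence of clusterings in which each coarsens its predecessor and the first has at most $k$ clusters, where $k\ge2$. If consecutive members are at distance at least $\beta\in(0,1)$, the length is $O(\beta^{-1}\log(k/\beta))$.*

**Theorem 11.** *There is an absolute constant $C$ such that, for $k\ge2$, $\delta\le1/2$ and $\nu\le\delta e^{-C/\alpha}$, the $(2\epsilon+7\delta,k)$-clustering complexity is*
$$O\Big(\frac1{\alpha^2\delta}\log\frac1{\alpha\delta}\log\frac k\delta\Big).$$

*Proof.* It suffices to bound a family of witnesses whose targets are pairwise more than $2\epsilon+7\delta$ apart, since a maximal such family is a valid list. Lemma 6 gives $\mathrm{dist}(V_i,T_i)\le\epsilon+\nu$. Thus distinct members satisfy
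$$\mathrm{dist}(V_i,T_j)>\epsilon+2\delta.\tag{4}$$
If $w_i=w_j=0$, then $V_i$ and $V_j$ both partition $S_i\cap S_j$ by location, and Lemma 6 contradicts (4). So at most one member has value zero, and we set it aside.

*Similar values.* We claim that $O(\alpha^{-2})$ members have values in any interval $[w,2w]$. Scale so that $w=1$. Let $L=\lceil154/\alpha\rceil$, and choose $C$ so that $\nu\le\delta4^{-L}/L$.

Consider the radii $2^l\delta^{-1/q}$ for $l\in[L]$. Those below $d_i(x)$ sum to at most $2d_i(x)$. So for each member $i$ one of these radii, $R$, satisfies
$$\sum_{x\in S_i\setminus G_i}R\,d_i(x)^{q-1}\le\frac{4n}L,\qquad\text{where } G_i=\{x\in S_i:d_i(x)\le R\}.$$
Consequently $|S\setminus G_i|R^q\le5n/L$, and so $|S\setminus G_i|\le\delta n$. Let $\Psi_i=\frac1n\sum_{x\in G_i}d_i(x)^q\in[0,2]$. If there are more than $L(4/\alpha+1)$ members, two of them, $i$ and $j$, have the same $R$ and $|\Psi_i-\Psi_j|\le\alpha/2$.

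Call a center of $F_i$ or $F_j$ *near* if the other solution has a center within $2R$ of it. By symmetry, assume that $F_i$ has no more near centers than $F_j$. Replace the near centers of $F_j$ by those of $F_i$. This leaves at most $k$ centers, and each $x\in S_j$ has one within $d_j(x)+2R$.

For $x\in G_i\cap G_j$ the center $c_{i,a_i(x)}$ is near, and we assign $x$ to it. These points cost at most $n\Psi_i$. The points of $G_j\setminus G_i$ cost at most $(3R)^q$ each, hence at most $45n/L$ together. A point of $S_j\setminus G_j$ costs at most $d_j(x)^q+8Rd_j(x)^{q-1}$. The total is at most
$$(w_j+\alpha/2+77/L)n\le(1+\alpha)w_jn.$$
Now Lemma 6 contradicts (4), which proves the claim.

*Distant values.* Put $D_j=w_j^{1/q}$ and $\lambda=2\delta^{-1/q}$. By the claim, we lose a factor $O(\alpha^{-2}\log\frac1{\alpha\delta})$ in passing to a subfamily $1,\dots,s$ with $D_{j+1}\ge(12\lambda/\alpha)D_j$.

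Let $p_0(x)=x$. Let $p_j(x)$ be the center of $F_j$ nearest to $p_{j-1}(x)$, with ties broken by index, provided that it is within $\lambda D_j$ of $p_{j-1}(x)$. Otherwise let $p_j(x)=p_{j-1}(x)$. The partition $P_j$ of $S$ by the value of $p_j$ coarsens $P_{j-1}$. Moreover,
$$d(x,p_{j-1}(x))\le\lambda\sum_{l<j}D_l\le\alpha D_j/6.$$

At least $(1-2\delta)n$ points lie in $S_j$ and have $d_j(x)\le\delta^{-1/q}D_j$. For these points $p_j(x)\in F_j$ and $d(x,p_j(x))\le d_j(x)+\alpha D_j/3$. Reassigning them to $p_j(x)$ and applying Lemma 6 gives $\mathrm{dist}(P_j,T_j)\le\epsilon+2\delta$. Hence consecutive $P_j$ are more than $3\delta$ apart.

Restrict these partitions to $\{x:p_1(x)\in F_1\}$, which omits at most $2\delta n$ points. There $P_1$ has at most $k$ parts and consecutive distances exceed $\delta$. Lemma 10 gives $s=O(\delta^{-1}\log(k/\delta))$. □

## 4 The Price of an Outlier: Lower Bounds

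### 4.1 General Metrics

We now show that the exponent in Theorem 9 cannot be improved.

**Theorem 12.** *For every $\eta>0$ there is $c>0$ such that, for all $\alpha\le c$ and all $\nu,\epsilon>0$,*
$$\rho_q(\nu,\alpha,\epsilon)\ge\min\Big\{\frac18,\ \frac{c\,\epsilon}\alpha,\ \nu e^{(q\kappa_q-\eta)/\alpha}\Big\}.$$
*For instances with $X_0=X$, the same bound holds with $1/12$ in place of $q\kappa_q-\eta$.*

**Main Ideas of the Construction:** There are $N$ rival solutions, each with one center on each of $L=\Theta(1/\alpha)$ levels. *Links* penalize the use of different solutions on nearby levels. Above the lowest levels, the scale of the links grows geometrically and their mass shrinks geometrically. Deleting some of the very light *keys* at the top selects one solution. The links carry this choice down to a heavy *lock*, which the $N$ solutions partition independently.

**The Construction:** Start with a profile whose ratio is close to $\kappa_q$. For the case $X_0=X$, start instead with $Y\equiv2/3$ and $Z$ uniform on $\{1/3,2/3\}$. That profile has $Z\le Y$ and ratio at least $(\ln2)/8>1/12$.

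Conditioning on $Y<1$ does not decrease the ratio, so assume $Y<1$. For a small $h>0$, round $Z$ down to an integer power of $e^h$ and add $2h$ to $Y$. Since $Z\le2$, the result is still a profile. Its ratio $\kappa'$ tends to the original ratio as $h\to0$, and the inequality $Z\le Y$ is preserved if it held.

We now have $Z=e^{h\sigma}$ for a random integer $\sigma$ with $|\sigma|\le W$, where $W\ge1$ is an integer. Also $s:=1-Y^q\ge s_0$ for a constant $s_0>0$. Set
$$\mu=\mathbb E\,Y^q,\qquad\Delta=\tfrac12\mathbb E\big[\min\{s,s'\}\,|\sigma-\sigma'|\big]=\kappa'\mu/h,$$
$$z=2W+(\Delta+2W)/s_0,\qquad g=2^{z+2}\Delta+2W+1.$$
These constants depend only on the profile. For a small constant $\xi>0$ and a large integer $L$, let $K=\lfloor\xi L\rfloor$ and $r_a=e^{h\max\{a-K,0\}}$.

The admissible centers are the *chain centers* $c_{j,a}$, for $j\in[N]$ and *levels* $a\in[L]$, together with $J$ *sites*. We set $k=L+J$.

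We describe the data by masses. Each data point $x$ has a *reach* $t_x$, and for each $j\in[N]$ it has at most one *$j$-edge*, leading to some $c_{j,a}$. Edges for different $j$ are drawn independently, and a group contains every outcome with the corresponding share of its mass.

- **Links.** There is one group for each $b\in\{W+1,\dots,L-W\}$. Draw $(Y_j,\sigma_j)$ from the profile and put $s_j=1-Y_j^q$. The $j$-edge leads to level $b+\sigma_j$. If $b\ge K+W$, the group has mass $r_b^{-q}$ and reach $r_b$, and the edge has length $Y_jr_b$. Otherwise the group has mass $1$ and reach $t_0=e^{2hW}+1$, and the edge has length $(t_0^q-s_j)^{1/q}\ge t_0-1$.
- **Lock.** This group has mass $gK$ and reach $2$. The $j$-edge has length $1$ and leads to a uniformly random level in $[K]$.
- **Keys.** Each of the top $2W$ levels $a$ has a group of mass $gr_a^{-q}$ and reach $2r_a$. The $j$-edge is present with probability $1/2$. It has length $r_a$ and leads to level $a$.
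- **Padding.** Each site has a group of mass $g$ and reach $1$, whose only edges have length $0$ and lead to that site.

To obtain a point set, replace an outcome of mass $p$ by $\lfloor pn_0\rfloor$ separate vertices, where $n_0$ is sufficiently large. The inequalities needed in the proof of Theorem 12 have slack, so we ignore this rounding. The metric $d$ is the shortest-path distance, truncated at the largest reach.

Define the *nominal distance* from a data point $x$ to a center as the length of their edge if there is one, and as $t_x$ otherwise. True distances are at least nominal distances, with equality on edges. This is clear for the padding. For other points, an edge from $x$ to level $a$ has length $\ell\in[t_x-r_a,t_x]$, and $\ell+\ell'\ge r_a$ for the length $\ell'$ of any other edge at $x$. For the upper links these are exactly the profile conditions. So a path that starts $x,c_{j,a},y,c'$ has length at least $(t_x-r_a)+r_a=t_x$.

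If $Z\le Y$, every edge to level $a$ has length at least $r_a$. Then already the path $x,c_{j,a},y$ has length at least $t_x$. In this case we also admit all data points as centers, identifying padding points with their sites. Nominal costs remain lower bounds on true costs, up to the contribution of at most $k$ single points, which vanishes as $n_0\to\infty$.

Let $S_i$ consist of all data except the keys that have no $i$-edge. Let $T_i$ assign the padding to its sites, the rest of $S_i$ along the $i$-edges, and the outliers arbitrarily. Let $\Phi^*$ be the cost of this assignment on $S_i$.

**Lemma 13.** *Let $F$ be a set of at most $k$ sites and chain centers whose nominal cost on $S_i$ is less than $\Phi^*+\Delta$. Then*

*(a) this cost is at least $\Phi^*-2W$, and $|F|\ge k-z$;*

*(b) any $v$ consecutive levels contain at most $v+z$ centers of $F$;*

*(c) $F$ contains all sites and $c_{i,1},\dots,c_{i,K}$.*

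*Proof.* The *loss* of a group is its nominal cost under $F$ minus its contribution to $\Phi^*$. The lock and the keys have nonnegative loss. Let $A_j=\{a:c_{j,a}\in F\}$ and $m=\sum_j|A_j|$. If $F$ misses $f$ sites, then $m\le L+f$ and the padding has loss $gf$. Link group $b$ has loss
$$(1-\mu)-\mathbb E\max\{s_j:b+\sigma_j\in A_j\},\qquad\text{where }\max\emptyset=0.$$

By linearity of expectation we may use the same draws $(s_j,\sigma_j)$ for all $b$. Then each chain center is available to at most one group, and each group uses at most one center. Let $U$ be the expected number of unused chain centers of $F$. The maxima sum in expectation to at most $m(1-\mu)-s_0U$, so the total loss is at least
$$(L-m)(1-\mu)-2W+s_0U+gf.$$
This is less than $\Delta$, and $g\ge\Delta+2W+1$, so $f=0$ and $m\le L$. Since $1-\mu\ge s_0$, both $L-m$ and $U$ are at most $(\Delta+2W)/s_0$. This gives (a). At most $v+2W$ groups can use centers from $v$ consecutive levels, which gives (b).

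*The keys.* Suppose that $c_{i,a}\notin F$ for a top level $a$. By (b), at least a $2^{-z-2}$ fraction of its keys has an $i$-edge but no edge to $F$. Their loss is at least $g2^{-z-2}$. This exceeds $\Delta$, but the links might compensate by up to $2W$. We therefore fix the padding and key constant once more: *we replace $g$ by $2^{z+2}(\Delta+2W)$ throughout the construction.* This does not affect $z$ or the argument so far, as still $g\ge\Delta+2W+1$. The loss of the keys is then at least $\Delta+2W$, a contradiction. So $A_i$ contains the top $2W$ levels.

*The lock.* Let $p_j=|A_j\cap[K]|/K$. By (b), $\sum_jp_j\le5/4$ for large $K$. Suppose that all $p_j<1$. The largest is then at most $1-1/K$ and the others are at most $5/8$. Since $1-p\ge e^{-2p}$ on $[0,5/8]$, the fraction of the lock without an edge to $F$ is
$$\prod_j(1-p_j)\ge\frac{e^{-5/2}}K\ge\frac1{13K}.$$
Its loss is at least $g/13\ge\Delta+2W$, again a contradiction. So $A_j\supseteq[K]$ for some $j$.

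*The links.* It remains to show that if $j\ne i$, the links have loss at least $\Delta$. For $u\in(0,1)$ let $G=\Pr[s>u]$. When $G>0$, draw $\tilde\sigma_1,\dots,\tilde\sigma_N$ independently from the law of $\sigma$ conditioned on $s>u$, and let $v_b=|\{l:b+\tilde\sigma_l\in A_l\}|$. The maximum for group $b$ exceeds $u$ with probability $1-\mathbb E(1-G)^{v_b}$. So the loss of the links equals
$$\int_{\{u:\,G>0\}}\sum_b\mathbb E\big[G-1+(1-G)^{v_b}\big]\,du .$$
For every integer $v\ge0$,
$$G-1+(1-G)^v\ge G^2\,\mathbf 1[v=0]+G(1-G)(1-v).\tag{5}$$
This is an equality for $v=0$ and follows from Bernoulli's inequality otherwise.

The top $W-\tilde\sigma_i$ levels of $A_i$ and the bottom $W+\tilde\sigma_j$ levels of $A_j$ are counted in no $v_b$. There are $L-2W$ groups and $m\le L$, so
$$\sum_b(1-v_b)\ge\tilde\sigma_j-\tilde\sigma_i.$$
Thus this sum has nonnegative expectation, and at least $(\tilde\sigma_j-\tilde\sigma_i)_+$ groups have $v_b=0$. By (5), the loss is at least
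$$\int G^2\,\mathbb E(\tilde\sigma_j-\tilde\sigma_i)_+\,du=\frac12\int_0^1\mathbb E\big[|\sigma-\sigma'|\,\mathbf 1[s>u,\ s'>u]\big]\,du=\Delta .$$
All other losses are nonnegative, so $j=i$. □

*Proof of Theorem 12.* We use the construction with $g=2^{z+2}(\Delta+2W)$. We first show that a clustering of $S_i$ with nominal cost below $\Phi^*+\Delta$ differs from $T_i$ on mass at most $C_0$, a constant depending only on the profile. Lemma 13 applies to the set $F$ of sites and chain centers that the clustering uses.

Call the padding, the lock, and the links with $b\le K-W$ the *bulk*. The remaining mass is bounded by a constant, because the masses $r_b^{-q}$ decay geometrically. The nominal cost of the clustering exceeds that of $F$ by at most $\Delta+2W$. By (c), a bulk point with no edge to its cluster's center contributes at least $s_0$ per unit mass to this difference. Such points have mass at most $z$.

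Designate one cluster for each center listed in (c). By (a) and (b), at most $2z$ other clusters have their center at a site or on a level in $[K]$. Each such center has edges to bulk mass at most $g+1$. All remaining bulk points lie in the designated cluster prescribed by $T_i$. This proves the bound $C_0$.

Next we choose the parameters. For large $L$ we have $\Phi^*\le(\mu+C_1\xi)L$, where $C_1$ depends only on the profile. Let
$$L=\Big\lfloor\frac{\Delta}{(\mu+2C_1\xi)\alpha}\Big\rfloor .$$
Then $\alpha\Phi^*<\Delta$. Since $\mathrm{OPT}(S_i)\le\Phi^*$, the bound $C_0$ applies to every $(1+\alpha)$-approximation. Recall that $h\Delta/\mu=\kappa'$. Taking $\kappa'$ close to $\kappa_q$, then $\xi$ small, and then $\alpha$ small, we obtain
$$qh(L-K-2W)\ge(q\kappa_q-\eta)/\alpha .$$
In the case $X_0=X$ we obtain this with $1/12$ in place of $q\kappa_q-\eta$.

Let $\gamma$ be the minimum in the theorem. For $J=1$ the lock holds more than half of the mass, and each further site multiplies the total mass by at most $1+1/K$. So we can choose $J$, independently of $N$, such that the lock holds a fraction between $3\gamma$ and $4\gamma$. The keys then form a fraction of at most
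$$(8W\gamma/K)\,e^{-qh(L-K-2W)}<\nu.$$
The set $S_i$ has mass at least $gK/(8\gamma)$. This exceeds $C_0/\epsilon$ for small $c$, because $K=\Theta(1/\alpha)$ and $\gamma\le c\epsilon/\alpha$. So every $T_i$ is consistent.

On the lock, $T_1,\dots,T_N$ are independent uniform labelings with $K$ labels. Their pairwise distances are thus at least $3\gamma(1-1/K)>2\gamma$. A list with error $\gamma$ needs $N$ members, where $N$ is arbitrary and $k$ is fixed. □

*Proof of Theorem 5.* The upper bounds follow from Theorem 9. For the lower bounds, apply Theorem 12 with $\epsilon=\alpha$ and $\nu=e^{-(q\kappa_q-\eta)/\alpha}$, or with $\nu=e^{-1/(12\alpha)}$ when $X_0=X$. Then $\rho_q-\epsilon$ stays bounded away from zero as $\alpha\to0$. □

### 4.2 The Real Line

Exponential amplification also occurs for ordinary Euclidean $k$-means. Here the information that travels through the scales is a parity.

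**Theorem 14.** *There is $c>0$ with the following property. Let $L\ge1$ be an integer, let $0<\gamma\le\min\{1/60,\,c\epsilon/(\alpha L)\}$, and let $\nu\ge20\gamma\,16^{-L}$. For infinitely many $k$, some $k$-means instance with $X_0=X=\mathbb R$ needs a list of length $2^{\Omega(k/(L+1/\gamma))}$ for error $\gamma$.*

For small $\alpha$ and $\epsilon$, take $\gamma=3\epsilon$ and $L=\lfloor c/(3\alpha)\rfloor$. Together with Theorem 11 for $\delta=\epsilon/7$, this gives the jump stated in the abstract.

*Proof.* A *gadget of length $M$* has locations $0,\dots,M$. Location $j$ carries mass $4^{-j}$. It lies at $2^j$ for $j\ge1$, and location $0$ lies at $2-\sqrt{3/2}<1$. A run of $s$ consecutive locations that avoids location $0$ has cost
$$P_s=s-3\,\frac{2^s-1}{2^s+1}.$$
In particular $P_1=0$, $P_2=1/5$ and $P_3=2/3$. The run $\{0,1\}$ costs $3/10$, and the run $\{0,\dots,s\}$ costs at least $P_{s+1}$.

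Define the *excess* of a clustering of a gadget into $l$ nonempty clusters as
$$\text{cost}+\tfrac25(l-1)-\tfrac3{10}M.$$
In a partition into runs, the first run $\{0,\dots,s\}$ contributes its cost minus $\frac3{10}s$. Any other run, of length $s$, contributes $P_s+\frac25-\frac3{10}s$. The contribution is zero for $\{0\}$, for $\{0,1\}$, and for later runs of length two. Otherwise it is at least $1/15$. So exactly one partition into runs, the *canonical* one, has excess zero. It joins locations $0$ and $1$ if and only if $M$ is odd.

We claim that a clustering of excess $\chi$ differs from the canonical one on mass $O(\chi)$. Move every point to its nearest center, breaking ties to the left. This gives a partition into runs of excess at most $\chi$, so $\chi\ge0$. The claim is trivial for $\chi\ge10^{-3}$, since the gadget has mass at most $4/3$.

If $\chi<10^{-3}$, the new partition is canonical and no cluster has vanished. Then $\chi$ is the cost saved by the moves plus $\sum_{\text{runs}}\text{mass}\cdot(\text{center}-\text{mean})^2$. So the center of a run that starts at location $j$ is within $2^j/30$ of the run's mean. The mean of $\{j,j+1\}$ is $1.2\cdot2^j$ for $j\ge1$, and it is $1.02\ldots$ for $j=0$. Hence each location $j$ is nearer to its own mean than to the adjacent means by at least $2^j/3$. It is therefore nearer to its own center than to any other by at least $2^j/6$. Each move saved at least $1/36$ per unit mass, which proves the claim.

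Place $Q$ gadgets of length $2L$ very far apart, where $Q$ is large and even. Add distant gadgets of length $0$ until the total mass lies between $Q/(40\gamma)$ and $Q/(33\gamma)$. For a set $B\subseteq[Q]$ of size $Q/2$, declare the last location of each gadget in $B$ to be outliers. They form a fraction of at most $20\gamma16^{-L}$. Let $T_B$ be canonical on every remaining gadget, with the outliers assigned arbitrarily. Its number of clusters $k=O(Q(L+1/\gamma))$ does not depend on $B$, and its cost on the inliers is at most $QL$.

A $(1+\alpha)$-approximation does not mix gadgets, and its excesses sum to at most $\alpha QL$. By the claim, it differs from $T_B$ on a fraction $O(\alpha L\gamma)\le\epsilon$ of the inliers. So $T_B$ is consistent.

A greedy choice gives $2^{\Omega(Q)}$ sets $B$ with pairwise symmetric differences of size at least $Q/4$. In a gadget on which two such sets differ, location $0$ or location $1$ must be removed entirely for the targets to agree. This removes mass at least $1/4$. The targets are therefore at distance at least $33\gamma/16>2\gamma$ from each other. □

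### 4.3 Medians Taken from the Clusters

If a median must belong to its cluster, deleting outliers can remove the centers of all rival solutions. A lock alone then suffices.

**Proposition 15.** *For $k$-median with each median taken from its own cluster, and for $\alpha\le1/4$, the radius is at least $\frac18\min\{1,\epsilon/\alpha\}$ for every $\nu>0$. In particular, the price is infinite for $\alpha<1/8$.*

*Proof.* Let $k=3$. The data contain $2N$ points $c_{j,a}$, for $j\in[N]$ and $a\in\{1,2\}$. They also contain $m$ lock points, labeled evenly by the vectors $\omega\in\{1,2\}^N$. A lock point is at distance $1$ from each $c_{j,\omega_j}$, and all other distances among these points are $2$. Further points share one location at distance $3m$ from all of these. We choose their number so that $m/n$ approaches $p=\frac12\min\{1,\epsilon/\alpha\}$ from below as $m\to\infty$.

Let $S_i$ omit the points $c_{j,a}$ with $j\ne i$, of which there are fewer than $\nu n$ for large $m$. Let $T_i$ split the lock by $\omega_i$ around $c_{i,1}$ and $c_{i,2}$, and let its third cluster be the remote location. It costs $m$ on $S_i$.

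A $(1+\alpha)$-approximation cannot mix the remote points with the others. If $c_{i,1}$ or $c_{i,2}$ is not one of its medians, it costs at least $3m/2-4>(1+\alpha)m$. So both are medians, and at most $\alpha m\le\epsilon|S_i|$ points are misplaced. Thus $T_1,\dots,T_N$ are consistent. Their pairwise distances are at least $m/(2n)\to p/2$, and $N$ is arbitrary. □

## 5 Discussion and Open Questions

For small clusters, the $\epsilon/\alpha$ term in the guarantees of [6] reflects a real ambiguity in the data. With a fixed set of admissible centers, it appears once the outlier fraction passes a threshold that is exponentially small in $1/\alpha$. With medians taken from the clusters, it appears for every positive outlier fraction. The two conventions change the optimal $k$-median cost by at most a factor of two, yet they give a finite and an infinite price.

**Open Questions:** We do not have a closed form for $\kappa_q$. When every data point is an admissible center, we have determined the exponent only up to a constant factor. The list in Theorem 9 has Ramsey-type length, and it would be interesting to know whether lists logarithmic in $k$ exist all the way up to the same threshold. Finally, our upper bounds are information-theoretic, and we have not studied the running time needed to construct the lists.

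## References

1. M. Ackerman, S. Ben-David, D. Loker, and S. Sabato. Clustering oligarchies. In *AISTATS*, 2013.
2. V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for k-median and facility location problems. *SIAM J. Comput.*, 33(3), 2004.
3. P. Awasthi, A. Bakshi, M. F. Balcan, C. White, and D. P. Woodruff. Robust communication-optimal distributed clustering algorithms. In *ICALP*, 2019. arXiv:1703.00830.
4. M. F. Balcan, A. Blum, and A. Gupta. Clustering under approximation stability. *J. ACM*, 60(2), 2013.
5. M. F. Balcan, A. Blum, and S. Vempala. A discriminative framework for clustering via similarity functions. In *STOC*, 2008.
6. M. F. Balcan, H. Röglin, and S.-H. Teng. Agnostic clustering. In *ALT*, 2009.
7. U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.
8. S. Guha and S. Khuller. Greedy strikes back: Improved facility location algorithms. *J. Algorithms*, 31(1), 1999.
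9. C. Hennig. Dissolution point and isolation robustness: Robustness criteria for general cluster analysis methods. *J. Multivariate Anal.*, 99(6), 2008.
10. J.-L. Krivine and B. Maurey. Espaces de Banach stables. *Israel J. Math.*, 39, 1981.
11. A. Vattani. k-means requires exponentially many iterations even in the plane. *Discrete Comput. Geom.*, 45(4), 2011.
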